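# A SHARP PERSISTENCE BOUND FOR POLICY GRADIENT IN DYNAMIC BINARY CHOICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient has been proposed as a replacement for fixed point computation in dynamic discrete choice models. The agent keeps one threshold for the payoff shock in each observed state and improves these thresholds locally. The supporting theory assumes that shocks are independent over time. We determine how far this assumption can be relaxed when shocks are autoregressive with coefficient $\rho\in[0,1)$ and the discount factor is $\beta$.

For two actions the critical value is $\beta\rho=1/2$. Suppose that rewards are bounded and that innovations have a finite mean and a bounded density. If $\beta\rho<1/2$, a preconditioned gradient method with exact policy evaluation converges geometrically to the optimal value, at a rate independent of the state space and its transitions. For every $\beta\rho>1/2$ there is a three-state Gaussian model whose optimal policy is a threshold policy, but in which small gradient steps from the myopic policy stay arbitrarily far from optimal. In this range, approximating the best threshold policy to a small constant additive error is NP-hard. With three actions the same hardness holds for every rational $\beta,\rho\in(0,1)$.

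## 1 INTRODUCTION

In the dynamic discrete choice model of Rust (1987), an agent's payoff is the sum of a reward, which depends on an observed state, and a privately observed shock. When shocks are independent over time, an optimal agent compares the current shock with a state-specific threshold. Anonymous (n.d.) propose that both agents and econometricians find these thresholds by policy gradient. They state a global convergence guarantee for two actions and independent extreme value shocks, under monotonicity and Lipschitz conditions.

Independence over time is a strong assumption. An engine that is in poor condition this month is likely to be in poor condition next month. Models with serially correlated unobservables are studied by Norets (2009) and Reich (2018), and policy gradient is already applied to them numerically (see Rawat, 2026, Section 7.2.1). The difficulty is that a persistent shock also forecasts later payoffs. A larger shock in favor of an action can then make that action less attractive.

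We show that the guarantee for two actions survives exactly up to $\beta\rho=1/2$, where $\beta$ is the discount factor and $\rho\ge0$ is the autoregressive coefficient of the shock. The positive results assume bounded rewards and innovations with a finite mean and a bounded density.

* If $\beta\rho\le1/2$, thresholds that satisfy the first-order condition are optimal among all policies (Theorem 3.2).
* If $\beta\rho<1/2$, preconditioned gradient ascent with exact evaluation converges geometrically on an arbitrary state space (Theorem 4.1). In particular, $\rho\le1/2$ is admissible at every discount factor.
* If $\beta\rho>1/2$, Gaussian shocks can create arbitrarily bad local maxima that trap the myopic initialization, even when a threshold policy is optimal (Theorem 5.1). Optimizing thresholds to a constant additive error becomes NP-hard (Theorem 5.2).
* With three actions, this optimization problem is NP-hard at every positive persistence (Theorem 5.3).

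The two hardness results take $\beta$ and $\rho$ rational, and the additive error depends on them.

The closest general theory is that of Bhandari and Russo (2019). Their exact optimality guarantee for infinite horizons requires the policy class to be closed under policy improvement. Threshold policies can fail this condition at every $\rho>0$ (Section 2.3). In finite horizons closure can be avoided, as in their inventory example and in the storage problem of Bäuerle and Döttling (2026). Nakhleh and Hou (2022) derive the gradient with respect to thresholds and use the ascent direction that we analyze. We supply a global rate for this direction and the exact range of $\beta\rho$ in which it has no traps. For independent logit shocks the method is entropy-regularized natural policy gradient, whose geometric convergence is known (Cen et al., 2022).

The constant $1/2$ has a precedent. Akbarzadeh and Mahajan (2022, Proposition 2) show that restless bandits with $\beta<1/2$ are indexable. In our terms, this describes the optimal policy when the shock never changes. We borrow the underlying bound on the discounted number of times that an action is taken. Policy gradient, however, visits suboptimal policies, whose values are discontinuous in the shock, and our analysis must control these discontinuities. Finally, optimization over restricted policies is NP-hard under partial observation (Vlassis et al., 2012). In our reductions the agent observes everything and has separate parameters in every observed state.

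## 2 PRELIMINARIES

This section sets up the model, the policy class and the algorithm. There are two actions until Section 5.3.

### 2.1 MARKOV DECISION PROCESS WITH PERSISTENT SHOCKS

In period $t=0,1,\dots$ the agent observes a state $s_t$ in a measurable space $\mathcal S$ and a shock $z_t\in\mathbb R$. She chooses $a_t\in\{0,1\}$ and receives $a_t(r(s_t)+z_t)$. Here $z_t$ is the difference between the two choice-specific shocks. The next state is drawn from a kernel $P_{a_t}(\cdot\mid s_t)$, and
$$z_{t+1}=\rho z_t+\xi_{t+1}.$$
We take $\beta\in(0,1)$ and $\rho\in[0,1)$ throughout.

**Assumption 2.1.** *The reward is measurable and $|r|\le R$. The innovations $\xi_t$ are i.i.d. and independent of the randomness in the state transitions. They have a density bounded by $f$, and $m=\mathbf E|\xi_t|<\infty$.*

At $\rho=0$ this includes the logit model. We write
$$\lambda=\beta\rho,\qquad \kappa=1-\frac{\lambda}{1-\lambda}=\frac{1-2\lambda}{1-\lambda}.$$

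Let $Kv(s,z)=\mathbf E\,v(s,\rho z+\xi)$, and let $P_a$ act on the first argument. A policy $\sigma:\mathcal S\times\mathbb R\to\{0,1\}$ has expected discounted payoff $V_\sigma(s,z)$, and the advantage of action 1 under it is
$$A_\sigma=r+z+\beta(P_1-P_0)KV_\sigma .$$
Stars denote the policy that is optimal among all policies, together with its value and advantage. All values are $O(1+|z|)$, uniformly over states and policies. Telescoping the Bellman equation gives the performance difference identity (Kakade and Langford, 2002):
$$V_{\sigma'}-V_\sigma=\mathbf E^{\sigma'}\sum_{t\ge0}\beta^t\,[(\sigma'-\sigma)A_\sigma](s_t,z_t).\tag{1}$$

### 2.2 THRESHOLD REPRESENTATION

A bounded measurable function $\theta:\mathcal S\to\mathbb R$ defines the *threshold policy* $\mathbb 1\{z\ge\theta(s)\}$. The myopic policy is $\theta=-r$. The *indifference gap* is the advantage at the threshold,
$$g_\theta(s)=A_\theta(s,\theta(s)).$$

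Our examples are *Gaussian models*. In these, $\mathcal S$ is finite, $\xi_t\sim N(0,1-\rho^2)$, and $z_0\sim N(0,1)$ is independent of $s_0\sim\nu$. The shock is therefore stationary. The objective is $J(\theta)=\mathbf E V_\theta(s_0,z_0)$, and $J^*=\mathbf EV^*(s_0,z_0)$. We write $\varphi$ for the standard normal density and $\|\cdot\|$ for the supremum norm.

### 2.3 POLICY GRADIENT

The following is the gradient formula of Nakhleh and Hou (2022) in our setting. Appendix A includes a proof.

**Lemma 2.2.** *In a Gaussian model, $g_\theta$ is continuous in $\theta$, $J$ is continuously differentiable, and*
$$\partial J/\partial\theta(s)=-d_\theta(s,\theta(s))\,g_\theta(s),$$
*where $d_\theta(s,z)\ge\nu(s)\varphi(z)$ is the discounted occupancy density.*

Preconditioning by the occupancy density gives an update that is defined on any state space:
$$\theta_{k+1}=\theta_k-\alpha\,g_{\theta_k}.\tag{2}$$
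The agent lowers a threshold when she strictly prefers action 1 there, and raises it when she strictly prefers action 0.

To see that closure under policy improvement fails, take a Gaussian model with $\rho>0$ and states $x,y_0,y_1$, whose rewards are $\beta b/2$, $0$ and $-b$. Action $a$ moves $x$ to $y_a$, and both $y_0$ and $y_1$ always move to $y_0$. At $\theta=0$,
$$A_\theta(x,z)=z+\beta b\left(\tfrac12-\Pr[\rho z+\xi\ge0]\right).$$
For large $b$ this function crosses zero downward at $z=0$. The greedy policy is then not a threshold policy.

## 3 WARM-UP: THE FIRST-ORDER CONDITION IMPLIES OPTIMALITY

Our main tool bounds the failure of monotonicity of the advantage in terms of the indifference gaps. We say that a function *has slopes in* an interval if all its difference quotients lie there. For a bounded function $v\ge0$ on $\mathcal S$, let $Mv=\max(P_0v,P_1v)$.

**Lemma 3.1.** *Under Assumption 2.1, $A_\theta(s,\cdot)$ has slopes in $[\kappa-\Gamma_\theta(s),\,2-\kappa+\Gamma_\theta(s)]$, where*
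$$\Gamma_\theta=2f\sum_{i\ge1}\lambda^iM^i|g_\theta|.$$

The idea is that a unit increase in the shock adds 1 to the current advantage. With later actions held fixed, it adds between $0$ and $\lambda/(1-\lambda)$ to each continuation value. It also moves later shocks across their thresholds, where the value jumps by exactly $g_\theta$. This last effect disappears when the first-order condition holds.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\beta\rho\le1/2$. There is a threshold policy with $g_\theta\equiv0$, and every such policy satisfies $V_\theta=V^*$. In particular, in a Gaussian model where $\nu$ has full support, every critical point of $J$ is a global maximum.*

Both proofs are in Appendix A.

## 4 THE RATE OF GLOBAL CONVERGENCE

We now make Theorem 3.2 quantitative, assuming exact access to $g_\theta$. For $\beta\rho<1/2$ we have $0<\kappa\le1$, and we set
$$B=\frac{2(R+m)}{(1-\beta)\kappa},\qquad L=2+4fB.$$

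**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\beta\rho<1/2$. Let $0<\alpha\le1/L$ and $\|\theta_0\|\le B$, which allows the myopic initialization. Along (2), the values $V_{\theta_k}$ are pointwise nondecreasing in $k$, and*
$$\|V^*-V_{\theta_k}\|\le\frac{4BL}{\alpha^{1/2}(1-\beta)^{3/2}}\;2^{-k/(2T)},\qquad T=\left\lceil\frac{32L^3}{\alpha\kappa^4(1-\beta)}\right\rceil .$$

With $\alpha=1/L$, the constant $T$ is polynomial in $R$, $m$, $f$, $1/(1-\beta)$ and $1/(1-2\beta\rho)$. It does not depend on the number of states, the transitions or any distribution mismatch coefficient.

The proof is in Appendix B. Pointwise improvement bounds $\sum_k g_{\theta_k}(s)^2$ in each state separately. This alone does not make the gaps small in all states at the same time. However, Lemma 3.1 only requires them to be small on average over the successors of a given state. There are $2^i$ action sequences of length $i$, each with weight $\lambda^i$. These weights are summable because $2\lambda<1$, so the critical value enters the proof a second time.

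## 5 LOWER BOUNDS

This section shows that the conditions on persistence and on the number of actions are both needed. The proofs are in Appendix C.

### 5.1 LOCAL MAXIMA ABOVE THE CRITICAL VALUE

When $\beta\rho>1/2$, threshold policies need not be optimal. The next result shows that assuming their optimality does not restore convergence.

**Theorem 5.1.** *Let $\beta\rho>1/2$ and $c=|\kappa|(1-\beta)/36$. For every sufficiently large $R$ there is a Gaussian model with three states, uniform $\nu$ and $|r|\le R$ that has the following properties.*

1. *A threshold policy is optimal among all policies.*
2. *$J$ has a local maximum of value at most $J^*-cR$.*
3. *Gradient flow started at the myopic policy satisfies $J\le J^*-cR$ forever. So do gradient ascent and iteration (2), for every sufficiently small step size.*

### 5.2 HARDNESS WITH TWO ACTIONS

The problem of *threshold optimization* with constants $R,\tau>0$ is the following. The input is a Gaussian model with rational transitions, a rational initial distribution and rational rewards bounded by $R$ in absolute value. The output is a threshold policy whose objective is within $\tau$ of the supremum over threshold policies.

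**Theorem 5.2.** *For all rational $\beta,\rho\in(0,1)$ with $\beta\rho>1/2$, there are $R,\tau>0$ for which threshold optimization with two actions is NP-hard.*

Above the critical value, the best thresholds in a state can be one that almost always selects action 1 and one that almost never does. Such a state stores a bit, and we couple these bits to encode maximum cut.

### 5.3 HARDNESS WITH THREE ACTIONS

With three actions the payoff is $r(s,a)+\epsilon_{t,a}$. In a Gaussian model, the three shocks are independent, centered, stationary Gaussian autoregressions with coefficient $\rho$ and variance $1/2$. As in Anonymous (n.d.), a threshold policy selects $\arg\max_a\{\pi(s,a)+\epsilon_{t,a}\}$. At $\rho=0$, ordinary dynamic programming gives an optimal policy of this form.

**Theorem 5.3.** *For all rational $\beta,\rho\in(0,1)$, there are $R,\tau>0$ for which threshold optimization with three actions is NP-hard.*

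Shock differences now have two dimensions. Two groups of agents can reach a state with the same distribution of the difference that is compared with the threshold, but with opposite preferences because of the other dimension. Our reduction creates such groups through rare events, so $\tau$ is very small when $\rho$ is small. Both hardness results concern the best threshold policy. They do not assert that the unrestricted decision problem is hard.

## REFERENCES

Akbarzadeh, N. and Mahajan, A. (2022). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*. arXiv:2008.06111.

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134.

Anonymous (n.d.). Global concavity and optimization in a class of dynamic discrete choice models. Manuscript.

Bäuerle, N. and Döttling, F. (2026). Optimality of threshold policies for heat storage optimization and a policy gradient algorithm. arXiv:2610.37853.

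Bhandari, J. and Russo, D. (2019). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

Cen, S., Cheng, C., Chen, Y., Wei, Y., and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4).

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

Lovász, L. (1975). Three short proofs in graph theory. *Journal of Combinatorial Theory B*, 19:269–271.

Nakhleh, K. and Hou, I.-H. (2022). DeepTOP: Deep threshold-optimal policy for MDPs and RMABs. In *NeurIPS*. arXiv:2209.08646.

Norets, A. (2009). Inference in dynamic discrete choice models with serially correlated unobserved state variables. *Econometrica*, 77(5).

Rawat, P. (2026). A survey of reinforcement learning for economics. arXiv:2603.08956.

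Reich, G. (2018). Divide and conquer: Recursive likelihood function integration for hidden Markov models with continuous latent variables. *Operations Research*, 66(6).

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 55(5):999–1033.

Vlassis, N., Littman, M. L., and Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4).

# APPENDIX

## A OMITTED PROOFS IN SECTIONS 2 AND 3

*Proof of Lemma 2.2.* If $f_\xi$ is the innovation density, then
$$d_\theta(s,z)=\nu(s)\varphi(z)+\sum_{t\ge0}\beta^{t+1}\mathbf E^\theta\big[P_{a_t}(s\mid s_t)f_\xi(z-\rho z_t)\big].$$
Run all policies with the same randomness. A shock that has a density almost surely equals none of the thresholds. Dominated convergence therefore shows that $d_\theta(s,z)$ and $A_\theta(s,z)$ are jointly continuous in $(\theta,z)$. The lemma follows because (1) gives
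$$J(\theta')-J(\theta)=\sum_s\int_{\theta'(s)}^{\theta(s)}d_{\theta'}(s,z)A_\theta(s,z)\,dz.\qquad\square$$

*Proof of Lemma 3.1.* Let $V^n$ be the $n$-period value of $\theta$, with $V^0=0$. Define
$$Q_a^n=a(r+z)+\beta P_aKV^{n-1},\qquad g^n(s)=(Q_1^n-Q_0^n)(s,\theta(s)).$$
Put $x^0=0$ and $x^n=\lambda f|g^n|+\lambda Mx^{n-1}$. We claim that
$$\beta KV^n(s,\cdot)\text{ has slopes in }\Big[-x^n(s),\ \tfrac{\lambda}{1-\lambda}+x^n(s)\Big].$$

The claim holds for $n=0$. If it holds for $n-1$, both functions $Q_a^n(s,\cdot)$ have slopes in
$$\Big[-Mx^{n-1}(s),\ \tfrac1{1-\lambda}+Mx^{n-1}(s)\Big].$$
The function $V^n-g^n\mathbb 1\{z\ge\theta\}$ is continuous in $z$. It equals $Q_0^n$ below the threshold and $Q_1^n-g^n$ above it, so it has slopes in the same interval. Applying $\beta K$ multiplies this interval by $\lambda$. The remaining term $\beta g^n\Pr[\rho z+\xi\ge\theta]$ is $\lambda f|g^n|$-Lipschitz. This proves the claim.

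Consequently $Q_1^{n+1}-Q_0^{n+1}$ has slopes in $[\kappa-2Mx^n,\,2-\kappa+2Mx^n]$. Since $M$ is monotone and sublinear,
$$2Mx^n\le2f\sum_{i=1}^n\lambda^iM^i|g^{n-i+1}|.$$
Since $\theta$ is bounded, $g^n\to g_\theta$ uniformly. Letting $n\to\infty$ proves the lemma. $\square$

*Proof of Theorem 3.2.* Here $\kappa\ge0$. If $g_\theta\equiv0$, Lemma 3.1 shows that $A_\theta(s,\cdot)$ is nondecreasing, and it vanishes at $\theta(s)$. With $\sigma$ equal to this threshold policy, every term in (1) is nonpositive. Hence $V_\theta=V^*$.

For existence, repeat the preceding induction with $V^n=\max_aQ_a^n$. There are no jumps, so for any $\lambda<1$,
$$V^*(s,\cdot)\text{ has slopes in }[0,1/(1-\lambda)].\tag{3}$$
Thus $A^*(s,\cdot)$ is continuous, with slopes at least $\kappa\ge0$. Moreover, $V^*$ is within $R/(1-\beta)$ of $\mathbf E\sum_t\beta^tz_t^+$, which does not depend on $s$. Hence $|A^*-z|\le2R/(1-\beta)$. The threshold $\theta(s)=\min\{z:A^*(s,z)\ge0\}$ is therefore bounded and measurable. It is optimal and has $g_\theta\equiv0$. The last assertion follows from Lemma 2.2. $\square$

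## B OMITTED PROOF OF THEOREM 4.1

We use the subscript $k$ for quantities associated with $\theta_k$, and write $\sigma_k$ for its policy.

**Step 1: large shocks.** Along a common shock path, the period-$t$ payoffs of any two trajectories differ by at most $2R+|z_t|$. For every policy $\sigma$, using $1/(1-\lambda)\le2$,
$$|A_\sigma(s,z)-z|\le R+\sum_{t\ge1}\beta^t\Big(2R+\rho^t|z|+m\sum_{i=0}^{t-1}\rho^i\Big)\le(1-\kappa)|z|+\kappa B.$$
It follows that
$$zA_\sigma(s,z)\ge0\ \text{ if }|z|\ge B,\qquad |A_\sigma(s,z)|\le2B\ \text{ if }|z|\le B.\tag{4}$$

Suppose that $\|\theta_k\|\le B$. Then $\|\Gamma_k\|\le2f\|g_k\|\le4fB$, so $A_k(s,\cdot)$ is $L$-Lipschitz by Lemma 3.1. Comparing its values at $\theta_k$ and $\pm B$ gives
$$-L(B-\theta_k)\le g_k\le L(B+\theta_k).$$
Since $\alpha L\le1$, we obtain $\|\theta_{k+1}\|\le B$. These bounds therefore hold for all $k$.

**Step 2: pointwise improvement.** The policies $\sigma_k$ and $\sigma_{k+1}$ differ only between their thresholds. On that interval, whose length is $\alpha|g_k|$,
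$$(\sigma_{k+1}-\sigma_k)A_k\ge|g_k|-L|z-\theta_k|\ge0.$$
By (1), $V_{k+1}\ge V_k$. Keeping only the term $t=0$ and integrating gives
$$\int_{-B}^B(V_{k+1}-V_k)(s,z)\,dz\ge\frac\alpha2g_k(s)^2.$$
Define $G_k=\sup_s\int_{-B}^B(V^*-V_k)(s,z)\,dz$. Telescoping yields
$$\sum_{j\ge k}g_j(s)^2\le\frac{2G_k}\alpha\quad\text{for every }s.\tag{5}$$

**Step 3: averaging over successors.** Let $\bar P=(P_0+P_1)/2$, so that $Mv\le2\bar Pv$ for $v\ge0$. Let $q=\sum_{i\ge1}(2\lambda)^i\le2/\kappa$. Jensen's inequality gives
$$\Gamma_j^2\le4f^2q\sum_{i\ge1}(2\lambda)^i\bar P^i(g_j^2).$$
The kernel $\bar P$ does not depend on $j$. We can therefore sum over $j$ and apply (5):
$$\sum_{j\ge k}\Gamma_j(s)^2\le\frac{16f^2}{\kappa^2}\cdot\frac{2G_k}\alpha.\tag{6}$$

**Step 4: the Bellman residual.** Let $e_j=A_j^+-\sigma_jA_j\ge0$. By (4), $e_j$ vanishes for $|z|>B$ and is at most $2B$.

If $\Gamma_j(s)\le\kappa/2$, then $A_j(s,\cdot)$ has slopes at least $\kappa/2$. The residual is supported between the threshold and the zero of $A_j$, and there it is at most $|g_j|-\kappa|z-\theta_j|/2$. Its integral is at most $g_j(s)^2/\kappa$.

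If $\Gamma_j(s)>\kappa/2$, its integral is at most $4B^2\le16B^2\Gamma_j(s)^2/\kappa^2$.

Combining these cases with (5) and (6), for every $s$,
$$\sum_{j\ge k}\int e_j(s,z)\,dz\le\Big(\frac1\kappa+\frac{256f^2B^2}{\kappa^4}\Big)\frac{2G_k}\alpha\le\frac{32L^2}{\alpha\kappa^4}G_k.\tag{7}$$

**Step 5: contraction.** Identity (1) gives
$$V^*-V_j\le\mathbf E^{\sigma^*}\sum_{t\ge0}\beta^te_j(s_t,z_t).\tag{8}$$
The law of this trajectory does not depend on $j$. For $t\ge1$, conditionally on $s_t$ and the earlier history, $z_t$ has density at most $f$. Sum (8) over $j$, integrate over the initial shock and apply (7):
$$\sum_{j\ge k}\int_{-B}^B(V^*-V_j)(s,z)\,dz\le\Big(1+\frac{2Bf\beta}{1-\beta}\Big)\frac{32L^2}{\alpha\kappa^4}G_k\le\frac T2G_k.$$
The last inequality uses $1+2Bf=L/2$. The summands are nonnegative and nonincreasing, so $G_{k+T}\le G_k/2$. Also, (8) gives $G_0\le4B^2/(1-\beta)$.

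Finally, $A_k(s,\cdot)$ has slopes at least $-\Gamma_k(s)$, so $e_k\le|g_k|+2B\Gamma_k\le L\|g_k\|$. By (8) and (5),
$$\|V^*-V_k\|\le\frac L{1-\beta}\sqrt{\frac{2G_k}\alpha}.$$
Substituting $G_k\le2^{1-k/T}G_0$ proves the theorem. $\square$

## C OMITTED PROOFS IN SECTION 5

### C.1 A COMMON CONSTRUCTION FOR TWO ACTIONS

Let $\lambda>1/2$, so that $\kappa<0$. We use two absorbing states $+$ and $-$, with rewards $b$ and $-b$. Their myopic thresholds maximize their values pointwise. These thresholds therefore maximize $J$ whatever thresholds are used elsewhere, and we fix them.

The discounted continuation values from moving to these states are
$$U_\pm(z)=\sum_{t\ge1}\beta^t\,\mathbf E[(z_t\pm b)^+\mid z_0=z].$$
Let $r_b=\beta b/(1-\beta)$, and let $[z]_b$ be $z$ clipped to $[-b,b]$. Since $(z+b)^+-(z-b)^+=b+[z]_b$, we have $U_+>U_-$ and
$$h(z):=r_b+z+U_-(z)-U_+(z)=z-\sum_{t\ge1}\beta^t\,\mathbf E\big[[z_t]_b\mid z_0=z\big].$$
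The function $h$ is odd, and
$$h'(z)=1-\sum_{t\ge1}\lambda^t\Pr[\,|z_t|<b\mid z_0=z\,].$$
Given $z_0=z$, the law of $z_t$ is $N(\rho^tz,1-\rho^{2t})$. Thus $h'$ is strictly increasing in $|z|$ and tends to 1 as $|z|\to\infty$. As $b\to\infty$,
$$\sup_{|z|\le b}|h'(z)-\kappa|\to0,\qquad \mathbf E|h(z_0)-\kappa z_0|\to0.\tag{9}$$

### C.2 OMITTED PROOF OF THEOREM 5.1

Set $b=(1-\beta)R$. For large $R$ we have $b\ge1$ and $h'\le\kappa/2$ on $[-b,b]$. Then $h'$ has exactly two zeros $\pm u$, where $u>b$. Define
$$r^\circ=r_b-h(-u),\qquad \psi(z)=h(z)-h(-u)=r^\circ+z+U_-(z)-U_+(z).$$

The function $\psi$ touches zero from below at $-u$. It has one further zero $v>u$, and is negative elsewhere on $(-\infty,v)$. We have $h(-u)\ge h(-b)\ge|\kappa|b/2$. Together with $U_+>U_-$, this gives
$$u<r^\circ<r_b,\qquad\psi(-r^\circ)<0,\qquad\psi\le\kappa b/2\ \text{ on }[0,b].\tag{10}$$

**The model.** Add a state $x$ with reward $r^\circ+\eta\ell$. Action 1 leads to $-$. Action 0 leads back to $x$ with probability $\eta$ and to $+$ otherwise. We choose the constant $\ell$ below, and then take $\eta>0$ small. All rewards are then bounded by $R$. Implied constants may depend on $\beta,\rho,b,\ell$, but not on $\eta$, $z$ or the rule used at $x$.

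For any rule $\sigma$ at $x$, the advantage and value there satisfy
$$A_\sigma=\psi+\eta(\ell+U_+-\beta KV_\sigma),\qquad V_\sigma=U_++\psi+\eta\ell-(1-\sigma)A_\sigma.\tag{11}$$
In particular, $A_\sigma=\psi+O(\eta(1+|z|))$.

Up to an error of the same order, $(1-\sigma)A_\sigma$ equals $\psi\mathbb 1_{(-\infty,-u)}$ for the threshold $-u$, and equals $\min(\psi,0)=\psi\mathbb 1_{(-\infty,v)}$ for the optimal rule. Substituting these expressions into (11) gives
$$\begin{aligned}A_{-u}&=\psi+\eta(\ell+F_{-u})+O(\eta^2(1+|z|)),\\ A^*&=\psi+\eta(\ell+F_v)+O(\eta^2(1+|z|)),\end{aligned}\tag{12}$$
where
$$F_t=U_+-\beta K(U_++\psi)+\beta K[\psi\mathbb 1_{(-\infty,t)}].$$
These functions are continuous and do not depend on $\ell$ or $\eta$. Since $\psi<0$ on $(-u,v)$ and Gaussian densities are positive, $F_v<F_{-u}$. Choose $\ell$ so that
$$\ell+F_v(-u)<0<\ell+F_{-u}(-u).\tag{13}$$

**The optimal rule is a threshold.** Put $v_0=(u+v)/2$. On a small fixed neighborhood of $-u$ we have $\psi\le0$, so (12) and (13) give $A^*<0$ for small $\eta$. On the rest of $(-\infty,v_0]$ we have $\psi\le-c'(1+|z|)$ for some $c'>0$, so again $A^*<0$.

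On $[v_0,\infty)$ we have $\psi'\ge\psi'(v_0)>0$. By (3) and (11), $A^*-\psi$ is $O(\eta)$-Lipschitz. Hence $A^*$ increases strictly to infinity on this interval. It has exactly one zero, which proves part 1.

**The trap.** Let $\theta_0=-r^\circ-\eta\ell$ be the myopic threshold at $x$, and let $I=[\theta_0,-u]$. For small $\eta$, equations (10)–(13) show that $\theta_0<-u$, that the gap at $x$ is negative at $\theta_0$, and that it is positive at $-u$.

By Lemma 2.2, the derivative of $J$ points strictly into $I$ at both ends. The maximum over $I$ is therefore interior. It is a local maximum in all three coordinates, because the thresholds at $\pm$ are optimal for every threshold at $x$.

The three methods in part 3 leave the thresholds at $\pm$ fixed. Their directions at $x$ are continuous and point strictly inward at the ends of $I$. Thus $I$ is invariant for the flow and for all sufficiently small steps.

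**The loss.** Every threshold in $I$ selects action 1 on $[0,b]$. For small $\eta$, (10) gives $A^*\le\kappa b/4$ there. Apply (1) with $\sigma=\sigma^*$. All terms are nonpositive, and the first one alone gives
$$J^*-J\ge\frac13\cdot\frac{|\kappa|b}4\cdot\Pr[0\le z_0\le1]\ge\frac{|\kappa|b}{36}=cR.\qquad\square$$

### C.3 OMITTED PROOF OF THEOREM 5.2

It is NP-hard to approximate maximum cut within any constant factor greater than $16/17$ (Håstad, 2001). Fix a rational $p\in(0,1)$ with $\gamma:=p\lambda|\kappa|<1$. Given a graph, we add the following states to $+$ and $-$.

* Each vertex $i$ is a state with reward $r_b$. Action 1 leads to $-$ and action 0 leads to $+$. Its value is $U_++h\,\mathbb 1\{z\ge\theta(i)\}$.
* Each ordered adjacent pair $(i,j)$ is a state with reward 1. With probability $p$, action 1 leads to $i$ and action 0 leads to $j$. Otherwise the next state is $+$.

To draw the initial state, choose an ordered adjacent pair $(i,j)$ uniformly. Start at $(i,j)$ with probability $w/(1+w)$, and at $i$ otherwise. We choose a rational $w>0$ and then an integer $b$, both independently of the graph.

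**A limiting objective.** The terms involving $U_+$ add a constant to $J$. In the remaining terms, replace $h(z)$ by $\kappa z$. Since $K$ is nonexpansive in $L^1(\varphi)$, equation (9) shows that the error tends to zero as $b\to\infty$, uniformly over graphs and thresholds.

For $t,t'\in[-\infty,\infty]$ and $z\sim N(0,1)$, define
$$H_t=p\beta\kappa\,K[z\mathbb 1\{z\ge t\}],\qquad W(t,t')=\sup_{y\in\mathbb R}\mathbf E\big[H_{t'}+\mathbb 1\{z\ge y\}(1+z+H_t-H_{t'})\big].$$
Let $\bar W(t,t')=(W(t,t')+W(t',t))/2$. Optimize the thresholds at the pair states and discard the constant. The limiting form of $(1+w)J$ is then the average over edges of $\Phi(\theta(i),\theta(j))$, where
$$\Phi(t,t')=\frac\kappa2\big(\varphi(t)+\varphi(t')\big)+w\bar W(t,t').$$

The map $t\mapsto H_t$ is continuous from $[-\infty,\infty]$ to $L^1(\varphi)$, with $H_{-\infty}=-\gamma z$ and $H_\infty=0$. Hence $\bar W$ is continuous on the compact square $[-\infty,\infty]^2$.

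For $y>0$, let $\Psi(y)=\mathbf E(1+yz)^+$. This function is strictly convex, since $\Psi'(y)=\varphi(1/y)$. At corners with equal signs, $\bar W=\Psi(1)$. At corners with opposite signs,
$$\bar W=\tfrac12\big(\Psi(1-\gamma)+\Psi(1+\gamma)\big)=\Psi(1)+\Delta,\qquad\Delta>0.$$

**Rounding.** Choose $t_0$ so that $\bar W(t,t')$ is within $\Delta/100$ of the corresponding corner value whenever $|t|,|t'|\ge t_0$. Then choose $w$ with
$$w(\max\bar W-\min\bar W)\le|\kappa|\varphi(t_0)/2.$$
Counting zero as positive, for all $t,t'$ we obtain
$$\Phi(t,t')\le w\big(\Psi(1)+\Delta\,\mathbb 1\{t,t'\text{ have opposite signs}\}+\Delta/100\big).$$

Let $C^*$ be the largest fraction of edges in a cut. Sending thresholds to $\pm\infty$ shows that the supremum of the limiting objective is at least $w(\Psi(1)+\Delta C^*)$.

Take $b$ large enough that the uniform error in $(1+w)J$ is at most $w\Delta/400$, and put $\tau=w\Delta/(200(1+w))$. A $\tau$-optimal policy remains so after its thresholds at $\pm$ are made myopic. Its vertex thresholds are then within $w\Delta/100$ of optimal for the limiting objective. Their signs cut a fraction at least $C^*-1/50$ of the edges. Since $C^*\ge1/2$, the approximation ratio is at least $24/25>16/17$. $\square$

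### C.4 OMITTED PROOF OF THEOREM 5.3

Maximum independent set in graphs of maximum degree three is NP-hard to approximate within some constant factor smaller than one (Alimonti and Kann, 2000). We may discard isolated vertices and components equal to $K_4$. The remaining graph can be properly three-colored in polynomial time, by the constructive form of Brooks' theorem (Lovász, 1975). If it has $n$ vertices, it has an independent set of size at least $n/3$.

We first allow each state to have a *menu* of permitted actions, and remove the menus at the end. Index actions and colors by $\mathbb Z_3$, and put
$$y_c=\epsilon_{c+1}-\epsilon_{c+2}.$$
These are standard normal variables with pairwise correlation $-1/2$. Subtract the current shock $\epsilon_0$ of action 0 from every payoff, which does not change $J$.

**The model.** Let $b$ be a large integer. Unspecified rewards are zero.

* The terminal state is absorbing and has menu $\{0\}$.
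* For each action $a$, a state $o_a$ has menu $\{a\}$ and leads to the terminal state.
* An edge $e$ whose endpoints have colors $c+1$ and $c+2$ is a state with menu $\{c+1,c+2\}$. Action $c+1$ has reward $\rho b/2$ and leads to $o_{c+2}$. Action $c+2$ leads to $o_c$. We say that an action *serves* the endpoint of the same color.
* A vertex $v$ of color $c$ is a state with menu $\{c+1,c+2\}$. Action $c+2$ leads to the terminal state. Action $c+1$, called *entry*, has reward $r_v$. It leads to a uniformly chosen incident edge with probability $1/4$, and to the terminal state otherwise.

At an edge as above, a threshold policy selects $c+1$ when $y_c\ge t_e$, for some $t_e$. The advantage of that action is
$$Z=\rho b/2+y_c+\lambda y_{c+1}.$$
Let $Z_{e,v}=\pm Z$ be the advantage of serving the endpoint $v$.

Suppose that the agent enters at $v$ when the shock difference $y_{\mathrm{color}(v)}$ equals $w$. All conditional expectations below are given this value. At the edge, for either endpoint,
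$$y_c\sim N(-\rho w/2,\ 1-\rho^2/4).\tag{14}$$
The variable $Z_{e,v}$ is Gaussian with variance at most 4. For the colors $c+1$ and $c+2$ respectively, its mean is
$$\lambda\rho w+\rho(b-w)/2\qquad\text{and}\qquad\lambda\rho w/2-\rho(b-w)/2.$$
For large $b$, both means are at least $\lambda\rho b/4$ when $|w-b|\le1$. Both are $3/2$-Lipschitz in $w$. Hence there is $\delta=e^{-\Omega(b^2)}$ for which the negative part satisfies
$$\mathbf E[Z_{e,v}^-\mid w]\le\delta\ \text{ if }|w-b|\le1,\qquad \mathbf E[Z_{e,v}^-\mid w]\le\delta+\tfrac32|w-b|\ \text{ for all }w.\tag{15}$$

Each action value at an edge has a conditional mean that is affine in $w$, with slope at most $\rho(1+\lambda)\le2$ in absolute value. If every incident edge always serves $v$, the conditional advantage of entry is therefore affine in $w$, with a rational slope $k_v\in[1/2,3/2]$. Choose the rational reward $r_v=O(b)$ to make this advantage equal to $k_v(w-b)$. Start at vertex $v$ with probability $1/(Nk_v)$, where $N=\sum_v1/k_v\le2n$.

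**The value of a vertex.** For arbitrary edge thresholds, the conditional advantage of entry is
$$D_v(w)=k_v(w-b)-\frac{\beta}{4\deg v}\sum_{e\ni v}\mathbf E\big[Z_{e,v}\mathbb 1\{e\text{ does not serve }v\}\mid w\big].\tag{16}$$
The entry decision depends only on $w\sim N(0,1)$, and never entering has expected payoff zero. The expected value of $v$ is thus at most $\mathbf ED_v(w)^+$.

Let $m_b=\mathbf E(w-b)^+$, which is asymptotic to $\varphi(b)/b^2$. For large $b$, equations (15) and (16) give three bounds. They are uniform over graphs and policies.

* If $w<b-1$, then $D_v(w)\le-|w-b|/8+\delta<0$.
* If $w>b+1$, then $D_v(w)\le3(w-b)$. This range contributes $O(\varphi(b+1))=o(m_b)$.
* If $|w-b|\le1$, then $D_v(w)\le k_v(w-b)+\delta$. The error contributes at most $2\delta\varphi(b-1)=o(m_b)$.

Every vertex therefore has expected value at most $k_vm_b+o(m_b)$.

**Rounding.** Assign each edge to its endpoint of color $c+1$ if $t_e\le-\rho b/2$, and to its other endpoint otherwise. Let $I$ be the set of vertices that are assigned all their edges. This is an independent set.

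If $v\notin I$, take an incident edge $e$ that is not assigned to $v$. By (14), whenever $|w-b|\le1$, this edge fails to serve $v$ with probability at least $p_0=\Pr[N(0,1)\ge1]$. Its expectation in (16) is then at least $p_0\lambda\rho b/4-2$. Each other expectation in the sum is at least $-\delta$. For large $b$ we obtain $D_v<0$ throughout $[b-1,b+1]$, so $v$ has expected value at most $o(m_b)$. Summing over vertices,
$$NJ\le m_b\big(|I|+n\cdot o(1)\big),\tag{17}$$
where $o(1)$ tends to zero as $b\to\infty$, uniformly over graphs and policies.

Conversely, let $I^*$ be a maximum independent set. Let all edges incident to $I^*$ always serve it. Enter at vertices of $I^*$ when $w\ge b$, and never enter elsewhere. This policy is a limit of threshold policies and has $NJ=m_b|I^*|$. By (17), any $\tau$-optimal policy therefore yields
$$|I|\ge|I^*|-n\big(o(1)+2\tau/m_b\big).$$
Choose $b$ large and then $\tau$ small, both independently of the graph. This achieves any prescribed constant approximation ratio smaller than one.

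**Removing menus.** Give each forbidden action the reward $-R$ and a transition to the terminal state. Call the new objective $J_R$. Every policy that respects the menus is a limit of threshold policies in the new model, so $\sup J_R\ge\sup J$.

Given thresholds $\pi$, let $\bar\pi$ use the same thresholds but maximize only over the menu. Couple the two policies until the first time $t_*$ at which $\pi$ takes a forbidden action, and let $q=\mathbf E\beta^{t_*}$, with $\beta^\infty=0$. Apart from penalties, their period-$t$ payoffs differ by at most
$$\mathbb 1\{t\ge t_*\}\big(O(b)+2\max_a|\epsilon_{t,a}|\big).$$
By the Cauchy–Schwarz inequality, there is a constant $C$, depending only on $\beta$, $\rho$ and $b$, such that
$$J_R(\pi)\le J(\bar\pi)+C\sqrt q-Rq\le J(\bar\pi)+\frac{C^2}{4R}.$$
Take an integer $R\ge C^2/(2\tau)$ that also bounds the other rewards. Any $\tau/2$-optimal policy in the new model then gives a $\tau$-optimal policy in the model with menus. $\square$
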